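# The limits of uniform series inference for time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many series terms the uniform confidence band of Li and Liao (2020) can accommodate. We consider stationary, geometrically β-mixing data with non-degenerate sub-Gaussian martingale-difference errors. The basis may be any system of $m$ functions that has leverage of order $m$ everywhere and satisfies a mild entropy condition. The answer depends on its Lebesgue constant $\Lambda$ under the design distribution. If $m\Lambda^2$ is small relative to the sample size $n$ and approximation bias is negligible, the band is asymptotically exact. If $m\Lambda^2/n$ is large while $m/n$ is small, we construct 1-dependent data, with i.i.d. Gaussian errors and a zero regression function, on which coverage tends to zero. The cause is a feedback bias in least squares. Thus splines allow almost $n$ terms, whereas a bivariate Fourier series with frequencies in a disc and a uniform design allows only $n^{2/3}$.

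*JEL classification:* C14, C22

*Keywords:* Feedback bias, Lebesgue constant, Lower bound, Martingale difference, Series estimation, Uniform inference

## 1. Introduction

The number of terms $m$ in a series regression is constrained from both sides. It must be large enough to make the approximation bias negligible, and small enough, relative to the sample size $n$, for the distribution theory to apply. The second constraint determines how rough a function the researcher can afford to study.

Li and Liao (2020) justify a uniform confidence band for series estimators in time series. Their Gaussian coupling typically requires $m^5/n\to0$, and they leave weaker growth conditions to future work. Cattaneo et al. (2025) reduce the requirement to roughly $m^3/n\to0$ for partitioning-based estimators. Fang et al. (2026) and Su and Sun (2026) give further Gaussian approximations for martingales.

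Before any such approximation is applied, however, the sample Gram matrix must be replaced by its expectation. With independent data and no approximation error, one can condition on the regressors, and this step needs little more than $m/n\to0$ (Belloni et al., 2015). In time series, current errors may move future regressors, so conditioning is not available. Chen and Christensen (2015) and Li and Liao (2020) use a norm bound instead, which requires $m^2/n$ to be small. We ask how much of this restriction is real.

Our first result (Section 2) is a lower bound that holds basis by basis, under a leverage condition and an entropy condition. Let $\Lambda$ be the Lebesgue constant, that is, the sup-norm operator norm of the population least-squares projection. Suppose that $m\Lambda^2/n$ is large and $m/n$ is small, both by more than logarithmic factors. We construct a stationary 1-dependent process on which the estimation error is at least of order $\min\{1,m\Lambda/n\}$ and the coverage of the band tends to zero. The errors are i.i.d. Gaussian and the model is correctly specified. No refinement of the coupling can remove this failure.

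Section 3 shows that the lower bound is sharp. For geometrically mixing data with sub-Gaussian errors, and with $m\Lambda/n$ small, the cost of replacing the Gram matrix is at most $m\Lambda/n$ up to logarithms. The undersmoothed band is therefore valid whenever $m\Lambda^2/n$ is small.

Section 4 computes the resulting thresholds. Splines allow $m=n^a$ for every $a<1$. Under a uniform design on the $d$-dimensional torus, so do Fourier series with frequencies in a cube. If only the frequencies in the inscribed ball are kept, the threshold falls to $a=d/(2d-1)$. Dropping regressors can thus destroy the validity of the band, even when their coefficients are zero.

The closest earlier work is Mikusheva and Sølvsten (2025). They show that many weakly exogenous regressors can cause a first-order bias in least squares, through correlation between the Gram matrix and the score. This is also the mechanism here, and it goes back to Nickell (1981) and Stambaugh (1999). Their feedback shifts the regressor vector linearly in a fixed direction. In a series regression, all regressors are prescribed functions of one variable, so such shifts are generally unavailable. We find the largest bias that feedback can produce for a given basis and design.

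The Lebesgue constant is known to govern approximation bias (Huang, 2003; Belloni et al., 2015). Here it governs the stochastic error when approximation bias is absent. Chang et al. (2023) study a related second-order bias caused by misspecification with independent data. Our proofs adapt the leave-one-out method (El Karoui et al., 2013) and a moment recursion in the spirit of Chatterjee (2007). Section 5 concludes, and the Appendix contains the proofs.

*Notations.* We write $\|\cdot\|$, $\|\cdot\|_S$ and $\|\cdot\|_\infty$ for the Euclidean, spectral and supremum norms, and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $a_n\lesssim b_n$ if $a_n\le(\log n)^Cb_n$ for some $C$ and all large $n$, and $\lesssim_p$ if this holds with probability approaching one. We write $a_n\ll b_n$ if $(\log n)^Ca_n/b_n\to0$ for every $C$.

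## 2. Baseline results on the limits of uniform inference

### 2.1. The series estimator and its confidence band

Consider the regression
$$Y_t=h(X_t)+u_t,\qquad \mathbb E[u_t|\mathcal F_{t-1}]=0,\qquad 1\le t\le n,\tag{2.1}$$
where $\mathcal F_{t-1}$ is generated by $(X_s,u_{s-1})_{s\le t}$ and $X_t$ has law $\mu$ on a set $\mathcal X$. Let $P(x)\in\mathbb R^m$ collect the basis functions, and let $\mathcal V$ be their span. All these objects may depend on $n$. With $P_t=P(X_t)$, the estimator is
$$\hat h(x)=P(x)^\top\widehat Q^{-1}\frac1n\sum_{t=1}^nP_tY_t,\qquad \widehat Q=\frac1n\sum_{t=1}^nP_tP_t^\top .$$
Fix $\alpha\in(0,1)$.

**Algorithm 1** (*The band of Li and Liao, 2020*).

Step 1. From the residuals $\hat u_t=Y_t-\hat h(X_t)$, form $\widehat A=n^{-1}\sum_t\hat u_t^2P_tP_t^\top$, $\widehat\Sigma=\widehat Q^{-1}\widehat A\widehat Q^{-1}$ and $\hat\sigma^2(x)=P(x)^\top\widehat\Sigma P(x)$.

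Step 2. Let $cv$ be the $1-\alpha$ quantile, given the data, of $T^*=\sup_x|P(x)^\top\widehat\Sigma^{1/2}\xi|/\hat\sigma(x)$, where $\xi\sim\mathcal N(0,I_m)$.

Step 3. The band is $\hat h(x)\pm n^{-1/2}cv\,\hat\sigma(x)$. □

By *coverage* we mean the probability that the band contains $h(x)$ for all $x\in\mathcal X$. The band is invariant to nonsingular linear transformations of $P$, so we normalize $\int PP^\top d\mu=I_m$. Define the projection kernel, the projection and the Lebesgue constant by
$$K(x,y)=P(x)^\top P(y),\qquad \Pi g(x)=\int K(x,y)g(y)\,\mu(dy),\qquad \Lambda=\sup_{x}\int|K(x,y)|\,\mu(dy).$$

**Assumption 1.** (i) $m/C\le K(x,x)\le Cm$ for all $x\in\mathcal X$. (ii) For each $\kappa\in(0,1)$, there are at most $(2m/\kappa)^C$ points $x_j$ such that every $P(x)$ is within distance $\kappa$ of some $P(x_j)$. (iii) $m\ll n$.

**Assumption 2.** Model (2.1) holds, and (i) $(X_t,u_t)$ is strictly stationary with β-mixing coefficients $\beta(k)\le Ce^{-k/C}$; (ii) $\mathbb E[u_t^2|X_t]\ge1/C$ and $\mathbb E[\exp(u_t^2/C)|X_t]\le2$.

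Assumption 1(i) says that leverage is comparable across design points. Assumption 1(ii) holds if $\mathcal X$ is a fixed bounded subset of a Euclidean space and the Lipschitz constant of $P$ is polynomial in $m$. Since $\Pi$ is a projection, $\Lambda\ge1$. The Cauchy–Schwarz inequality gives $\Lambda\le Cm^{1/2}$.

### 2.2. A lower bound from one-period feedback

Let $\omega_t=(S_t,\varepsilon_t,v_t,z_t)$ be i.i.d. vectors with independent components. Here $S_t\sim\mu$, $\varepsilon_t$ is a fair sign, $v_t$ is uniform on $[-1,1]$ and $z_t\sim\mathcal N(0,1)$. For a measurable function $g:\mathcal X\to[-1,1]$, set $h=0$ and
$$X_t=\begin{cases}S_{t-1}&\text{if }\varepsilon_{t-1}=1,\\ S_t&\text{if }\varepsilon_{t-1}=-1,\end{cases}\qquad u_t=\varepsilon_t|z_t|\operatorname{sign}\big(g(X_t)-v_t\big).\tag{2.2}$$
The regressor follows a signal, sometimes with a one-period delay. The function $g$ is the state-dependent correlation between the sign of today's shock and tomorrow's delay.

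The process is stationary and 1-dependent, and $X_t\sim\mu$. The pair $(\varepsilon_t,z_t)$ is independent of $(v_t,\mathcal F_{t-1})$, so $u_t$ is standard normal and independent of $\mathcal F_{t-1}$. Hence Assumption 2 holds with universal constants. The law of the regressor process does not depend on $g$, and for $g=0$ the errors are independent of it.

**Theorem 1.** *Suppose that Assumption 1 holds and $m\Lambda^2\gg n$. Then there are functions $g_n:\mathcal X\to[-1,1]$ such that, under (2.2) with $g=g_n$,*

*(a) $\mathbb P\big(\|\hat h-h\|_\infty\ge c\min\{1,m\Lambda/n\}\big)\to1$ for some $c>0$;*

*(b) the coverage of the band in Algorithm 1 tends to zero.*

*If $\mathcal X$ and $\mu$ do not depend on $n$, there is also a single function $g$ for which the coverage tends to zero along a subsequence.*

**Comments.** (i) To first order, $\hat h(x)$ has bias
$$-\frac1{4n}\int K(x,y)K(y,y)g(y)\,\mu(dy).$$
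This suggests taking $g=\operatorname{sign}K(x,\cdot)$. When $m$ is large, however, the bounds on higher-order terms exceed this leading term. The proof therefore writes the bias, to all orders, as $\Pi$ applied to a linear transform of $g$, and then inverts that transform.

(ii) Part (a) applies to every band centered at $\hat h$. HAC standard errors or bootstrap critical values cannot restore coverage while keeping the usual width, which is about $(m/n)^{1/2}$.

(iii) Since $h=0$, the specification test based on the band rejects a true conditional moment restriction with probability approaching one.

(iv) There is no conflict with Li and Liao (2020), whose rate conditions fail in this range. The example has $X_t=X_{t-1}$ with probability at least $1/4$. For continuous regressors, it would be excluded by assuming a bounded joint density for consecutive observations, an assumption that their Theorem 2 does not make.

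## 3. Matching upper bounds

### 3.1. Uniform linearization

Let $r=h-\Pi h$ be the approximation error, and let
$$Z(x)=\frac1n\sum_{t=1}^nK(x,X_t)u_t$$
be the linear term to which Gaussian approximations are applied.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $m\Lambda\ll n$ and $\|r\|_\infty\le1$, then $\|\hat h-h-Z\|_\infty\lesssim_p m\Lambda/n+\|r\|_\infty$.*

*(b) If $h\in\mathcal V$ and the errors are i.i.d. and independent of the regressor process, then $\|\hat h-h-Z\|_\infty\lesssim_p m/n$, whatever the value of $\Lambda$.*

**Comment.** In Theorem 2 of Li and Liao (2020), the error in the sup-$t$ statistic contains the term $m^{1/2}\delta_{3,n}$. Here $\delta_{3,n}$ is the convergence rate of $\widehat Q$, which is about $(m/n)^{1/2}$. Part (a) replaces the factor $m^{1/2}$ by $\Lambda$. Theorem 1 shows that, when this term dominates, the factor $\Lambda$ cannot be reduced by more than logarithms. Part (b) is the familiar bound without feedback.

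### 3.2. Validity of the band

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. The coverage of the band in Algorithm 1 tends to $1-\alpha$ if either*

*(a) $m\Lambda^2\ll n$ and $\|r\|_\infty\ll(m/n)^{1/2}$; or*

*(b) $h\in\mathcal V$ and the errors are i.i.d. and independent of the regressor process.*

**Comment.** Part (b) covers (2.2) with $g=0$. The failure in Theorem 1 is therefore due to feedback alone. Theorems 1 and 3(a) leave open the boundary case in which $m\Lambda^2/n$ lies between two powers of $\log n$.

## 4. Application to standard bases

The following is immediate from Theorems 1–3 and the bound $\|Z\|_\infty\lesssim_p(m/n)^{1/2}$ in Lemma A1 below.

**Corollary 1.** *Suppose that Assumption 1 holds, $m=n^{a+o(1)}$ with $0<a<1$, and $\Lambda=m^{\lambda+o(1)}$. Consider all sequences of processes that satisfy Assumption 2 with design $\mu$ and $h\in\mathcal V$.*

*(a) If $a<1/(1+2\lambda)$, the coverage tends to $1-\alpha$ for all of them. If $a>1/(1+2\lambda)$, it tends to zero for some of them.*

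*(b) If $a<1/(1+\lambda)$, then $\|\hat h-h\|_\infty\to0$ in probability for all of them. If $a>1/(1+\lambda)$, this fails for some of them.*

Each basis in the table satisfies Assumption 1(i)–(ii). The Lebesgue constants are known: see Huang (2003) for splines, Liflyand (2006) for Fourier series, and Dai and Xu (2013, Chapter 2) for spherical harmonics.

| Basis and design | Order of $\Lambda$ | Critical $a$, coverage | Critical $a$, consistency |
|---|---|---|---|
| Tensor splines of fixed degree on a regular grid; density bounded above and below on a cube | $1$ | $1$ | $1$ |
| Fourier, frequencies in a cube; uniform on the $d$-torus | $(\log m)^d$ | $1$ | $1$ |
| Fourier, frequencies in a ball; uniform on the $d$-torus, $d\ge2$ | $m^{(d-1)/(2d)}$ | $d/(2d-1)$ | $2d/(3d-1)$ |
| Spherical harmonics; uniform on the $d$-sphere, $d\ge2$ | $m^{(d-1)/(2d)}$ | $d/(2d-1)$ | $2d/(3d-1)$ |

Since $\lambda\le1/2$, every $a<1/2$ is admissible for all bases in Assumption 1. No exponent above $1/2$ has this property, even for univariate Fourier series with a design density bounded above and below.

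To see this, we use Theorem 3.1 of Denisov (2018). For $M>2$ and each $m$, it gives a weight $1\le w\le M$ on the unit circle whose monic orthogonal polynomial $\Phi_m$ satisfies
$$\|\Phi_m\|_\infty\ge c_M\,m^{1/2-CM^{-1/4}},$$
with $C$ absolute. Take $\mu$ proportional to $w$, and let $\mathcal V$ be the trigonometric polynomials of degree at most $N$, where $m=2N+1$. Then $z^{-N}\Phi_m=z^{N+1}-\Pi z^{N+1}$ on the circle, so $\Lambda\ge\|\Phi_m\|_\infty-1$. For any $a\in(1/2,1)$, Theorem 1 therefore applies once $M$ is a large enough constant. In this example the density depends on $n$.

## 5. Conclusion

For bases with evenly spread leverage and geometrically mixing data, the least-squares band can be used until $m\Lambda^2$ is of the order of $n$, up to logarithms. Beyond that point, one period of feedback can drive its coverage to zero. The limit concerns least squares with a given basis, and we make no claim about other estimators. It gives a reason to prefer bases with small Lebesgue constants in time series, even when approximation bias is not a concern.

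## Appendix. Proofs

### A.1. Preliminaries

Set $\delta=(m/n)^{1/2}\ll1$, $\ell=\lceil\log^3n\rceil$ and $\widehat K(x,y)=P(x)^\top\widehat Q^{-1}P(y)$. Call an event *overwhelming* if its complement has probability at most $\exp(-c\log^3n)$ for large $n$. This property survives intersections of polynomially many events with a common $c$.

If $f=P^\top b\in\mathcal V$, then $\|b\|\le\|f\|_\infty$. So Assumption 1(ii) with $\kappa=1/2$ gives a set $\mathcal X_0$ of at most $n^C$ points such that
$$\|f\|_\infty\le2\max_{x\in\mathcal X_0}|f(x)|\qquad\text{for all }f\in\mathcal V.\tag{A.1}$$

Let $f$ be the least-squares fit to responses $e_1,\dots,e_n$, and let $f_{\mathcal N}$ be the fit when the observations in a set $\mathcal N$ are deleted. If both Gram matrices are invertible, subtracting the normal equations gives
$$f-f_{\mathcal N}=\frac1n\sum_{s\in\mathcal N}\widehat K(\cdot,X_s)\big(e_s-f_{\mathcal N}(X_s)\big).\tag{A.2}$$
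Averages over reduced samples keep the divisor $n$.

**Lemma A1.** *Let Assumptions 1 and 2 hold, and put $A=\mathbb E[u_t^2P_tP_t^\top]$. Fix $x_0\in\mathcal X$ and $\mathcal I\subseteq\{1,\dots,n\}$. The following hold on an overwhelming event, with constants independent of $x_0$ and $\mathcal I$:*

*(a) $\max_t|u_t|\le\log^2n$;*

*(b) $\|\widehat Q-I\|_S+\|n^{-1}\sum_tu_t^2P_tP_t^\top-A\|_S\lesssim\delta$;*

*(c) $\|\sum_{t\in\mathcal I}K(\cdot,X_t)u_t\|_\infty\lesssim(m|\mathcal I|)^{1/2}+m$, and likewise with $r(X_t)/\|r\|_\infty$ in place of $u_t$ if $0<\|r\|_\infty<\infty$;*

*(d) $n^{-1}\sum_t|K(x_0,X_t)|\lesssim\Lambda$.*

*Proof.* Part (a) follows from Assumption 2(ii). We may then truncate $u_t$ at $\log^2n$, which changes all means by less than any power of $1/n$.

Split the indices into residue classes modulo $\ell$. The law of each class is within $n\beta(\ell)$, in total variation, of that of an independent sample. We use Bernstein's inequality (Tropp, 2012, Theorem 1.4): independent centered symmetric $k\times k$ matrices with $\|D_t\|_S\le B$ and $\|\sum\mathbb ED_t^2\|_S\le v$ satisfy
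$$\mathbb P\Big(\Big\|\sum D_t\Big\|_S\ge s\Big)\le2k\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$

Consider the summands in (b) and (d), and those in (c) at a fixed point. Each has norm $\lesssim m$ and a second moment of norm at most $Cm$. So each centered sum over $\mathcal I$ is $\lesssim(m|\mathcal I|)^{1/2}+m$ on an overwhelming event. This proves (b). In (c) the means vanish, and (A.1) gives the supremum. In (d) the mean is at most $\Lambda$, and $\delta\le1\le\Lambda$. □

### A.2. Proof of Theorem 1

Put $\tau=\min\{1,\Lambda\delta^2\}$. The hypotheses imply $\tau\gg\delta$, $\Lambda\to\infty$ and $m\to\infty$. In this proof, a fit is set to zero if its Gram matrix is farther than $1/2$ from $I$ in spectral norm. This changes $\hat h$ only with vanishing probability.

*Step 1: the expected error.* For $g\in L^\infty(\mu)$, let $f=f^g$ be the fit to the responses $e_s=\varepsilon_sg(X_s)$. The regressors do not depend on $g$, so $f^g$ is linear in $g$. Define
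$$\rho_n(g)=\mathbb E\|f^g\|_\infty,\qquad\rho=\sup_{\|g\|_\infty\le1}\rho_n(g).$$
We claim that $\rho\ge c\tau$.

Let $\|g\|_\infty\le1$. All bounds below are uniform in $g$. Let $f_t$ and $\widehat Q_t$ be the fit and the Gram matrix without the observations in $\mathcal N_t=\{1\le s\le n:|s-t|\le1\}$. These do not involve $(\omega_{t-1},\omega_t)$, so they are independent of $X_t$. All fits are bounded by $Cm$.

Let $\mathcal E_t=\{\|\widehat Q_t-I\|_S\le\delta^{1/2}\}$. Since $\|\widehat Q-\widehat Q_t\|_S\le C\delta^2$, this event is overwhelming by Lemma A1, and it remains so conditionally on $X_t$. On $\mathcal E_t$ we have $|\widehat K-K|\le Cm\delta^{1/2}$. Hence (A.2) gives, on $\mathcal E_t$,
$$(f-f_t)(X_t)=\frac1n\sum_{s\in\mathcal N_t}K(X_t,X_s)e_s+O\big(\delta^2(\delta^{1/2}+\|f_t\|_\infty)\big).\tag{A.3}$$
It also gives $\|f-f_t\|_\infty\le C\delta^2(1+\|f_t\|_\infty)$ there, so that
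$$\mathbb E\|f_t\|_\infty\le2\rho+C\delta^2.\tag{A.4}$$

Condition on $X_t=y$. The terms $s=t$ and $s=t+1$ in (A.3) have mean zero, because $\varepsilon_s$ is independent of $(X_t,X_s)$. For $s=t-1$, the four values of $(\varepsilon_{t-2},\varepsilon_{t-1})$ remain equally likely. The value $(-1,1)$ gives $X_{t-1}=X_t$, and the other three make $X_{t-1}$ independent of $X_t$. Therefore
$$\mathbb E[K(X_t,X_{t-1})e_{t-1}|X_t=y]=\tfrac14\big(K(y,y)g(y)-\Pi g(y)\big),$$
where $|\Pi g(y)|\le Cm^{1/2}$.

Define a bounded linear operator on $L^\infty(\mu)$ by
$$\Gamma g(y)=\frac4{K(y,y)}\sum_{t=1}^n\mathbb E[(f-f_t)(X_t)|X_t=y].$$
The last calculation, (A.3), (A.4) and Assumption 1(i) show that
$$\|\Gamma g-g\|_\infty\le C(\rho+\delta^{1/2}+m^{-1/2}).\tag{A.5}$$

Next fix $x$. On an overwhelming event, the normal equations give $\sum_tK(x,X_t)(e_t-f(X_t))=0$. We have $\mathbb E[K(x,X_t)e_t]=0$. Since $f_t\in\mathcal V$ is independent of $X_t$, we also have $\mathbb E[K(x,X_t)f_t(X_t)]=\mathbb Ef_t(x)$. Taking expectations yields
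$$\frac1{4n}\int K(x,y)K(y,y)\,\Gamma g(y)\,\mu(dy)=-\frac1n\sum_t\mathbb Ef_t(x)+o(n^{-1}).\tag{A.6}$$

If the right side of (A.5) exceeds $1/2$, then $\rho\ge c$ for large $n$, and the claim holds. Otherwise $\Gamma$ is invertible, and its inverse has norm at most $2$. We may then take
$$g=\Gamma^{-1}\big(\tfrac12\operatorname{sign}K(x,\cdot)\big).$$
By (A.6) and (A.4),
$$c\,\delta^2\int|K(x,y)|\,\mu(dy)\le2\rho+C\delta^2 .$$
Taking the supremum over $x$ and using $\Lambda\to\infty$ proves the claim.

Now let $H=\|\hat h\|_\infty$ under (2.2). Given all the $S_s$ and $\varepsilon_s$, the mean of $u_t$ is $(2/\pi)^{1/2}e_t$. Jensen's inequality gives
$$\mathbb EH\ge(2/\pi)^{1/2}\rho_n(g).\tag{A.7}$$

*Step 2: concentration.* For $0\le i\le n$, replace $\omega_i$ by an independent copy $\omega_i'$, and mark the resulting quantities by the superscript $(i)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
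$$\operatorname{Var}H\le\sum_i\mathbb E(H-H^{(i)})_+^2 .$$
Only observations $i$ and $i+1$ change. Their old and new regressors lie in the set $\mathcal S_i=\{S_{i-1},S_i,S_i',S_{i+1}\}$.

By Lemma A1, there is an overwhelming event on which $\|\widehat Q-I\|_S\le1/4$, all $|z_i|$ and $|z_i'|$ are at most $\log^2n$, and the Gram matrices of $(S_i)$ and $(S_i')$ have norm at most $2$. On this event no fit is set to zero. Subtracting the normal equations as in (A.2) gives
$$|\hat h(x)-\hat h^{(i)}(x)|\lesssim\frac{1+H^{(i)}}n\sum_{y\in\mathcal S_i}|\widehat K(x,y)|.$$
Since $|\widehat K|\le Cm$, this implies $H^{(i)}\le2H+1$. Moreover, $\sum_i\sum_{y\in\mathcal S_i}\widehat K(x,y)^2\le Cnm$ for all $x$. Evaluating along a sequence of points at which $|\hat h(x)|\to H$, we obtain
$$\sum_i(H-H^{(i)})_+^2\le\sup_x\sum_i\big(\hat h(x)-\hat h^{(i)}(x)\big)^2\lesssim\delta^2(1+H)^2 .$$

The complementary event contributes $o(n^{-1})$ to the expectation, because $H\le Cm\max_t|z_t|$. Hence $\operatorname{Var}H\lesssim\delta^2(1+\mathbb EH^2)$. As $\delta\ll1$, this gives $\operatorname{Var}H\lesssim\delta^2(1+(\mathbb EH)^2)$. Consequently,
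$$H/\mathbb EH\to1\text{ in probability whenever }\mathbb EH\gg\delta.\tag{A.8}$$
Choose $g_n$ with $\rho_n(g_n)\ge\rho/2$. Part (a) follows from Step 1 and (A.8).

*Step 3: the width of the band.* On the event $\|\widehat Q-I\|_S\le1/2$,
$$\tfrac23\big(\min_t\hat u_t^2\big)I\preceq\widehat\Sigma\preceq2\big(\max_t\hat u_t^2\big)I.$$
With probability approaching one, $\max_t|\hat u_t|\le\log^2n+H\le n^2$.

Given all the underlying variables except $z_t$, the residual $\hat u_t$ is affine in $|z_t|$. Its slope has absolute value $1-\widehat K(X_t,X_t)/n\ge1/2$. Since $|z_t|$ has a bounded density, a union bound gives $\min_t|\hat u_t|\ge n^{-2}$ with probability approaching one.

The condition number of $\widehat\Sigma$ is then at most $n^C$. By Assumption 1, the unit vectors $\widehat\Sigma^{1/2}P(x)/\hat\sigma(x)$ have an $m^{-1/2}$-net with at most $n^C$ points. So the conditional mean of $T^*$ is at most $C(\log n)^{1/2}$, and $cv\lesssim1$. Also, $\sup_x\hat\sigma(x)\lesssim m^{1/2}(1+H)$.

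Thus, outside an event of vanishing probability, the band can cover zero only if $H\lesssim\delta(1+H)$, that is, only if $H\lesssim\delta$. By (A.8), coverage tends to zero whenever $\mathbb EH\gg\delta$. This proves (b).

*Step 4: a single process.* If $\mu$ is fixed, the maps $\rho_n(\cdot)/(\tau\delta)^{1/2}$ are continuous seminorms on $L^\infty(\mu)$. By Step 1, their norms diverge. The uniform boundedness principle gives a $g$ with $\|g\|_\infty\le1$ and $\rho_n(g)\ge(\tau\delta)^{1/2}$ for infinitely many $n$. Since $(\tau\delta)^{1/2}\gg\delta$, (A.7) and Steps 2 and 3 apply along this subsequence. □

### A.3. Proof of Theorem 2

(a) Put $e_t=u_t+r(X_t)$. Let $\Delta=\hat h-\Pi h$, which is the fit to these responses, and let $D=n^{-1}\sum_tK(\cdot,X_t)e_t$. Define $\Delta_t$ and $D_t$ in the same way, without the observations in $\mathcal N_t=\{1\le s\le n:|s-t|<\ell\}$.

Set the pair $(\Delta,D)$, or $(\Delta_t,D_t)$, to zero if its own sample contains some $|e_s|>n$ or has a Gram matrix farther than $1/2$ from $I$. All these functions are then bounded by $n^C$. The convention has no effect on the event of Lemma A1. Write $H=\|\Delta\|_\infty$.

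*Step 1: deterministic bounds.* Fix $x$, and define
$$W=(\Delta-D)(x),\qquad W_t=(\Delta_t-D_t)(x),\qquad\psi_t(f)=f(x)-K(x,X_t)f(X_t).$$
For every nonrandom $f\in\mathcal V$, we have $\mathbb E\psi_t(f)=0$.

Work on the event $\mathcal E$ of Lemma A1, with $x_0=x$ and $\mathcal I=\{1,\dots,n\}$. By (A.2), $\|\Delta-\Delta_t\|_\infty\lesssim\delta^2(1+\|\Delta_t\|_\infty)$. Since $\delta\ll1$, this gives
$$\|\Delta-\Delta_t\|_\infty\lesssim\delta^2(1+H),\qquad\|\Delta_t\|_\infty\lesssim H+\delta^2.\tag{A.9}$$
The normal equations say that $W=n^{-1}\sum_t\psi_t(\Delta)$. Hence Lemma A1(d) yields
$$\Big|W-\frac1n\sum_t\psi_t(\Delta_t)\Big|\lesssim\Lambda\delta^2(1+H).\tag{A.10}$$

By (A.2) again,
$$W-W_t=\frac1n\sum_{s\in\mathcal N_t}\Big[(\widehat K-K)(x,X_s)e_s-\widehat K(x,X_s)\Delta_t(X_s)\Big].$$
By Lemma A1(b), the sample averages of $K(x,X_s)^2$ and $\widehat K(x,X_s)^2$ are at most $Cm$, and that of $(\widehat K-K)(x,X_s)^2$ is $\lesssim m\delta^2$. Each $\mathcal N_t$ has fewer than $2\ell$ elements, and each $s$ lies in fewer than $2\ell$ of these sets. With (A.9), we get
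$$\sum_t(W-W_t)^2+\frac1{n^2}\sum_t\psi_t(\Delta_t)^2\lesssim\delta^2(\delta+H)^2.\tag{A.11}$$

Define
$$R=(\log n)^{C}\big[\Lambda\delta^2+(\Lambda\delta^2+\delta)H\big].$$
For a large enough $C$, independent of $x$, the left sides of (A.10) and (A.11) are at most $R$ and $R^2$, respectively, on $\mathcal E$.

*Step 2: moments.* Let $q=2\lceil\log n\rceil$, and decompose
$$W^q=W^{q-1}\Big(W-\frac1n\sum_t\psi_t(\Delta_t)\Big)+\frac1n\sum_t\psi_t(\Delta_t)\big(W^{q-1}-W_t^{q-1}\big)+\frac1n\sum_t\psi_t(\Delta_t)W_t^{q-1}.$$
On $\mathcal E$, the mean value theorem and the Cauchy–Schwarz inequality bound the sum of the first two terms by
$$R|W|^{q-1}+qR^2(|W|+R)^{q-2}\le\tfrac12W^q+2(5qR)^q.$$
The last inequality follows by treating $|W|\ge4qR$ and $|W|<4qR$ separately. Off $\mathcal E$, these terms are at most $n^{Cq}=\exp(O(\log^2n))$.

For the third term, note that $(\Delta_t,W_t)$ depends only on the observations outside $\mathcal N_t$. The joint law of these observations and $X_t$ is within $3\beta(\ell)$, in total variation, of the product law. Under the product law, $\psi_t(\Delta_t)W_t^{q-1}$ has mean zero. So the third term has expectation at most $n^{Cq}\beta(\ell)$.

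Together, these bounds give
$$\mathbb EW^q\le4\,\mathbb E(5qR)^q+\exp(-c\log^3n).$$
Since $R\ge1/n$, it follows that $\|W\|_q\lesssim\|R\|_q$, uniformly in $x$.

*Step 3: conclusion.* Let $\theta=\big\|\,\|\Delta-D\|_\infty\big\|_q$, which is finite. Since $|\mathcal X_0|^{1/q}\le C$, (A.1) and Step 2 give $\theta\lesssim\|R\|_q$. Lemma A1(c) gives $\big\|\,\|D\|_\infty\big\|_q\lesssim\delta$, so $\|H\|_q\lesssim\theta+\delta$. Therefore
$$\theta\lesssim\Lambda\delta^2+(\Lambda\delta^2+\delta)(\theta+\delta).$$
As $\Lambda\delta^2+\delta\ll1$ and $\Lambda\ge1$, we conclude that $\theta\lesssim\Lambda\delta^2$. Finally,
$$\hat h-h-Z=(\Delta-D)+(D-Z)-r,$$
and $\|D-Z\|_\infty\lesssim_p\delta\|r\|_\infty$ by Lemma A1(c). This proves (a).

(b) Here $(\hat h-h-Z)(x)=n^{-1}\sum_t(\widehat K-K)(x,X_t)u_t$. Given the regressors, this sum is sub-Gaussian. Its variance proxy is $\lesssim\delta^4$ when $\|\widehat Q-I\|_S\lesssim\delta$. A union bound over $\mathcal X_0$ and (A.1) complete the proof. □

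### A.4. Proof of Theorem 3

Call a random sequence *negligible* if it is $O_p(\eta_n)$ for some $\eta_n\ll1$. In both cases of the theorem, $\|\hat h-h-Z\|_\infty/\delta$ is negligible by Theorem 2. The coverage equals $\mathbb P(\widehat T\le cv)+o(1)$, where
$$\widehat T=\sup_xn^{1/2}|\hat h(x)-h(x)|/\hat\sigma(x).$$

*Step 1: studentization and discretization.* The eigenvalues of $A$ are bounded above and away from zero, so $\sigma^2(x)=P(x)^\top AP(x)$ is of order $m$. By Lemma A1, $\|\hat h-h\|_\infty\lesssim_p\delta$, and hence $\max_t|\hat u_t^2-u_t^2|\lesssim_p\delta$. Lemma A1(b) then gives
$$\|\widehat\Sigma-A\|_S+\|\widehat\Sigma^{1/2}-A^{1/2}\|_S+\|\hat\sigma/\sigma-1\|_\infty\lesssim_p\delta.$$

Take points $x_1,\dots,x_J$ from Assumption 1(ii) with $\kappa=n^{-2}$, so that $J\le n^C$. Put
$$\phi_j=K(x_j,\cdot)/\sigma(x_j),\qquad G_j=P(x_j)^\top A^{1/2}\xi/\sigma(x_j).$$
Both $\|n^{-1/2}\sum_tP_tu_t\|$ and $\|\xi\|$ are $O_p(m^{1/2})$, so the discretization errors are negligible. Using the Gaussian maximal inequality for $T^*$, we find that
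$$\widehat T-\max_j\Big|n^{-1/2}\sum_t\phi_j(X_t)u_t\Big|\qquad\text{and}\qquad T^*-\max_j|G_j|$$
are negligible.

*Step 2: Gaussian approximation.* Let $L=\lceil(n/m)^{1/8}\rceil\gg1$. Form $b=\lfloor n/(L+\ell)\rfloor$ blocks $\mathcal B_i$ of length $L$, separated by gaps of length $\ell$. At most $n\ell/L+L+\ell$ indices remain, and their contribution is negligible by Lemma A1(c). So is the effect of replacing $n^{-1/2}$ by $(bL)^{-1/2}$.

Define $U_{ij}=L^{-1/2}\sum_{t\in\mathcal B_i}\phi_j(X_t)u_t$. Up to an error of $n\beta(\ell)$ in total variation, the vectors $U_i$ are i.i.d. By the martingale-difference property, each has the same covariance matrix as $(G_j)$, with unit variances.

We have $|\phi_j|\le Cm^{1/2}$ and $\mathbb E|\phi_j(X_t)u_t|^{2+k}\le Cm^{k/2}$ for $k=1,2$. With $B=CL^{3/2}m^{1/2}$, the inequalities of Minkowski and Jensen give
$$\mathbb E|U_{ij}|^{2+k}\le B^k\quad(k=1,2),\qquad\mathbb E\exp(|U_{ij}|/B)\le2.$$
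Under these conditions, Proposition 2.1 of Chernozhukov et al. (2017) states that $b^{-1/2}\sum_iU_i$ and $(G_j)$ assign probabilities to any rectangle that differ by at most
$$C\big(B^2\log^7(Jb)/b\big)^{1/6}.$$
This tends to zero, because $B^2/b\lesssim L^4m/n\lesssim\delta$.

*Step 3: conclusion.* Let $F$ be the distribution function of $\max_j|G_j|$. By Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), $F$ is Lipschitz with constant $C(\log2J)^{1/2}$. Negligible errors therefore have a vanishing effect in Kolmogorov distance.

It follows that the distribution function of $\widehat T$ differs from $F$ by $o(1)$, and the conditional distribution function of $T^*$ differs from $F$ by $o_p(1)$, both uniformly. Hence $F(\widehat T)$ is asymptotically uniform, and $F(cv)\to1-\alpha$ in probability. This gives $\mathbb P(\widehat T\le cv)\to1-\alpha$. □
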